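# Control Protocol Design and Analysis for a Straight sUAS Traffic Link: An Exact Energy Threshold and Convergence Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Artificial potential field protocols allow small unmanned aircraft systems (sUAS) to share a traffic link without central review of their trajectories. Zhou, Sun, Hwang and Sun state that almost every solution of such a protocol attains the desired velocity and spacing, and they obtain an $O(1/t)$ energy bound by assuming a gradient inequality. We correct and sharpen this result for $N$ double-integrator vehicles in a straight link with convex polygonal cross-section. There is an energy threshold $c_J>0$, independent of $N$, below which *every* solution meets the objectives. For potentials that are quadratic near their cut-offs, the energy then decays like $e^{-\gamma t/N^2}$, and for fixed damping the order $N^{-2}$ is optimal. The threshold is exact. In certain square links with sufficient damping, an open set of safe initial states just above it fails, so the almost-everywhere statement is false in general. An arbitrarily small switched modification, which needs a common clock, gives convergence from every initial state.

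## 1 Introduction

Dense low-altitude traffic is hard to manage by approving one flight plan at a time. Zhou, Sun, Hwang and Sun [1] propose that the traffic management system (UTM) instead publish an artificial potential field (APF) protocol for each link, in the spirit of flocking control [2]. Their main theorem shows that a Hamiltonian $H$ is nonincreasing and that a bound on $H$ ensures safety. It also asserts that almost every solution reaches the desired configuration. Their entry rule rests on an estimate $H(t)\le \lambda H(0)/t$, which assumes a Polyak–Łojasiewicz (PL) inequality along the trajectory and a lower bound on the damping.

Several related models have been analyzed since. Quan et al. [3] prove safe passage through a virtual tube. Karafyllis, Theodosis and Papageorgiou [4] prove safety and speed convergence on a lane-free road, leaving the final arrangement undetermined. For a single lane they obtain uniform asymptotic convergence, with exponential estimates for non-interacting vehicles and, at a rate of order $N^{-2}$, on a crowded ring road [5]. For general damped gradient systems, rates are known once a Łojasiewicz-type inequality is given [6, 7].

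These results do not settle the problem in a link. Vehicles can fly abreast and wedge one another against the walls, so the potential has undesired critical points and the PL inequality fails globally. One must determine where it holds and how its constant depends on $N$.

Our contributions, all for straight links with flat walls, are the following.

1. For the unchanged protocol of [1], every solution with $H(0)\le c<c_J$ meets the objectives. Here $c_J>0$ is the least energy of a wedged row of vehicles. For potentials quadratic near their cut-offs, including those of [1], we prove $H(t)\le 2H(0)e^{-\gamma t/N^2}$ for any positive damping, with no PL hypothesis. The threshold and the order $N^{-2}$ are sharp (Theorem 1).
2. A small clocked tilt of the potential removes the threshold and gives an explicit rate for the same potentials (Theorem 2).
3. The almost-everywhere assertion of [1] fails for four vehicles in suitable square links with sufficient damping (Theorem 3).

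Several ingredients have precedents. Balanced contact forces characterize critical hard-sphere configurations [9]. Our argument at zero energy is the one showing that concave constraints are pseudonormal [8]. Sums over ordered agents appear in cut-balanced consensus [10], and switching among potentials is familiar from hybrid control [11]. Davis and Drusvyatskiy [12] observed that a saddle of a $C^1$ function can attract a set of positive measure. The main new step is a gradient inequality whose threshold is independent of $N$ and whose constant has the optimal order.

Section 2 lists the elements of the traffic system. Section 3 formulates the problem and proves the convergence and entry results. Section 4 gives the counterexample, and Section 5 concludes.

## 2 Elements of the Traffic System

We keep the division of responsibilities proposed in [1].

1. **UTM** chooses the link geometry, the potentials and an energy cap for entering traffic.
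2. **Operators** choose damping gains in a published range $0<K_-\le K_i\le K_+$.
3. **Infrastructure** broadcasts the protocol and, for the tilted protocol, a clock.
4. **Each sUAS** measures its velocity, its wall clearances and the relative positions of nearby vehicles.

## 3 Problem Formulation and Controller Design

### 3.1 Dynamic model

After the feedback linearization of [1], the vehicles obey $\ddot q_i=u_i$, with $q_i\in\mathbb R^3$ and $i=1,\dots,N$. The desired velocity $\hat v$ points along the link. In the moving frame, write
$$p_i=q_i-t\hat v=(x_i,y_i)\in\mathbb R\times\mathbb R^2,$$
where $x_i$ is the axial coordinate. Double indices on positions denote differences, as in $p_{ij}=p_i-p_j$.

### 3.2 Problem formulation

As in [1], the link is treated as infinitely long. Its cross-section is a bounded convex polygon with outward unit normals $n_1,\dots,n_m$ and wall clearances $d_a(y)=b_a-n_a^Ty$. The core
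$$\mathcal A=\{y: d_a(y)\ge \hat d_b\text{ for all }a\}$$
is nonempty. For all $i\ne j$ and all $a$, the objectives as $t\to\infty$ are
$$O_1:\ \dot q_i\to\hat v,\qquad O_2:\ \liminf\|q_{ij}\|\ge\hat d,\qquad O_3:\ \liminf d_a(y_i)\ge\hat d_b .$$
The constraints, required at all times, are
$$C_1:\ \underline v\le\|\dot q_i\|\le\overline v,\qquad C_2:\ \|q_{ij}\|\ge d_{\min},\qquad C_3:\ d_a(y_i)\ge d_{b,\min}.$$

For $\varepsilon>0$, let $\langle z\rangle=\sqrt{1+\varepsilon\|z\|^2}$ and $\|z\|_\sigma=(\langle z\rangle-1)/\varepsilon$. Define $R>0$ by $\|R\|_\sigma=\hat d$. As with the parameters of [1], we take $d_{\min}<\hat d\le R$, $d_{b,\min}<\hat d_b$ and $\tilde v:=\min\{\overline v-\|\hat v\|,\|\hat v\|-\underline v\}>0$.

### 3.3 Control protocol design and analysis

The first assumption is in force throughout. The second is used only for rates.

**Assumption 1.** The potentials $\psi,\psi_b:\mathbb R\to[0,\infty)$ have locally Lipschitz derivatives. Each vanishes from its cut-off ($\hat d$ or $\hat d_b$, respectively) onward and has negative derivative below it. Also, $\psi_b(d)\to\infty$ as $d\to-\infty$.

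**Assumption 2.** For some $s\in[1,2]$, the ratios $\psi/|\psi'|^s$ and $\psi_b/|\psi_b'|^s$ are bounded just below the cut-offs.

Convex potentials satisfy Assumption 2 with $s=1$. "Quadratic near the cut-offs" means $s=2$, which covers the $\log\cosh$ potentials of [1].

We treat the original and tilted protocols together. Fix a period $h>0$ and a tilt $0\le\mu\le 1/(2\sqrt\varepsilon)$. At each tick $0,h,2h,\dots$, rank the vehicles by decreasing $x_i$, breaking ties lexicographically in $y_i$ and then by index. Set $\eta_{ij}=1$ if $i$ ranks ahead of $j$, and $\eta_{ij}=-1$ otherwise. Hold these signs until the next tick. Define
$$\rho_{ij}=\|p_{ij}\|_\sigma+\mu(\eta_{ij}x_{ij}-R),\qquad 
\Psi_\mu=\sum_{i<j}\psi(\rho_{ij})+\sum_{i,a}\psi_b(d_a(y_i)).$$
The protocol and its Hamiltonian are
$$u_i=-\nabla_i\Psi_\mu-K_i\dot p_i,\qquad H_\mu=\tfrac12\|\dot p\|^2+\Psi_\mu. \tag{1}$$
For $\mu=0$ the clock plays no role, and (1) is the gradient protocol of [1]. We write $\Psi$ and $H$ for the functions with $\mu=0$.

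Between ticks,
$$\dot H_\mu=-\sum_iK_i\|\dot p_i\|^2. \tag{2}$$
An update replaces $\eta_{ij}x_{ij}$ by $|x_{ij}|$, so it cannot increase $H_\mu$. The vector field is locally Lipschitz between ticks and velocities are bounded, so solutions are unique and global.

We have $\Psi\le\Psi_\mu$, because $\rho_{ij}\le\|p_{ij}\|_\sigma$ whenever $\|p_{ij}\|\le R$. Every term of $H$ is nonnegative. Hence $H_\mu\to0$ implies $O_1$–$O_3$. Likewise, as in [1], $C_1$–$C_3$ hold for all time if
$$H_\mu(0)\le c^*:=\min\{\psi(\|d_{\min}\|_\sigma),\ \psi_b(d_{b,\min}),\ \tilde v^2/2\}. \tag{3}$$

Let $f$ be the vector of all pair intensities $f_{ij}=-\psi'(\rho_{ij})\ge0$, $i<j$, and wall intensities $f_{ia}=-\psi_b'(d_a(y_i))\ge0$. Put $f_{ji}=f_{ij}$. Then $-\nabla_i\Psi_\mu=(X_i,Y_i)$, where
$$X_i=\sum_{j\ne i}f_{ij}\Big(\frac{x_{ij}}{\langle p_{ij}\rangle}+\mu\eta_{ij}\Big),\qquad
Y_i=\sum_{j\ne i}f_{ij}\frac{y_{ij}}{\langle p_{ij}\rangle}-\sum_af_{ia}n_a. \tag{4}$$
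Since $\rho_{ij}\ge(\|p_{ij}\|-R)/(2\sqrt\varepsilon)-1/\varepsilon$, vehicles do not interact at distances of $R_1:=R+2\sqrt\varepsilon(\hat d+1/\varepsilon)$ or more.

**Lemma 1.** For each $c>0$ there are constants $k_0,L,A$, independent of $N$ and $\mu$, such that the following hold while $\Psi_\mu\le c$.

(a) All $y_i$ lie in a fixed compact set, and any axial interval of length $2R_1+2$ contains at most $k_0$ vehicles.

(b) Along a solution, $\|\frac{d}{dt}\nabla\Psi_\mu\|\le L\|\dot p\|$ almost everywhere between ticks.

(c) Under Assumption 2, $\Psi_\mu\le A\big(\sum_{i<j}f_{ij}^s+\sum_{i,a}f_{ia}^s\big)$.

*Proof.* (a) The set $\mathcal B=\{y:\psi_b(d_a(y))\le c\text{ for all }a\}$ is compact. Cover the product of the interval and $\mathcal B$ by a fixed number of sets of diameter at most $R/2$. If one of them holds $k$ vehicles, then $\binom k2\psi(\|R/2\|_\sigma)\le\Psi\le c$, which bounds $k$.

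(b) The gradient of each pair term has a uniform Lipschitz constant $L_1$ in $p_{ij}$. The wall force has a Lipschitz constant $L_2$ on $\mathcal B$. Each vehicle has at most $k_0$ neighbors within distance $R_1+1$, so $L=2k_0L_1+L_2$ suffices.

(c) The arguments of both potentials are uniformly bounded below. Use Assumption 2 near the cut-offs and continuity on the remaining compact ranges. ∎

The walls exert no axial force. As a result, the net axial forces control all the individual ones.

**Lemma 2.** Suppose that $\mu=0$ or that the signs have just been updated. Put $\tau_{ij}=f_{ij}(|x_{ij}|/\langle p_{ij}\rangle+\mu)$ and $T_i=\sum_{j\ne i}\tau_{ij}$. Then
$$\Big(\sum_{i<j}\tau_{ij}^2\Big)^{1/2}\le\frac N2\|X\|,\qquad \|T\|\le N\|X\|.$$

*Proof.* Number the vehicles by their current rank. Internal forces cancel, so
$$F_k:=X_1+\dots+X_k=\sum_{i\le k<j}\tau_{ij},\qquad F_0=F_N=0.$$
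Also $F_k=-\sum_{i>k}X_i$, so Cauchy–Schwarz gives $F_k^2\le\min(k,N-k)\|X\|^2$. Summing gives $\|F\|\le N\|X\|/2$. Since $\tau_{ij}\ge0$, we have $\sum_{j>i}\tau_{ij}^2\le F_i^2$ and $T_i\le F_{i-1}+F_i$. Both bounds follow. ∎

For $\mu=0$, Lemma 2 says nothing about vehicles flying abreast. Call a configuration of any number of vehicles a *row* if all its $x_i$ are equal. A *jam* is a row with $\nabla\Psi=0$ and $\Psi>0$. Define
$$c_J=\inf\{\Psi(p): p\text{ is a jam}\}.$$
This number depends only on the cross-section and the potentials. Two coincident vehicles in $\mathcal A$ form a jam, so $c_J\le\psi(0)$.

**Lemma 3.** Let $\mu=0$.

(a) The infimum $c_J$ is positive and attained.

(b) For $0<c<c_J$ there are $\delta\in(0,1]$ and $B$ such that every configuration with $\Psi\le c$ and $\max|x_{ij}|\le\delta$ satisfies $\|f\|\le B\|Y\|$.

*Proof.* We first claim that a sequence $p^n$ with $\Psi(p^n)>0$ and $\|Y(p^n)\|/\|f(p^n)\|\to0$ cannot converge to a row $p^*$ with $\Psi(p^*)=0$.

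Suppose it does. Pass to a subsequence with $f(p^n)/\|f(p^n)\|\to\omega$, where $\omega\ge0$ and $\omega\ne0$. For large $n$ the following hold.

- If $\omega_{ij}>0$, then $\|p^n_{ij}\|<R=\|y^*_{ij}\|$, so $(y^*_{ij})^T(y^n_{ij}-y^*_{ij})<0$.
- If $\omega_{ia}>0$, then $d_a(y_i^n)<\hat d_b=d_a(y_i^*)$, so $n_a^T(y_i^n-y_i^*)>0$.

Dividing (4) by $\|f\|$ and taking the limit gives $\sum_j\omega_{ij}y^*_{ij}/\langle R\rangle=\sum_a\omega_{ia}n_a$ for every $i$. Take the inner product with $y_i^n-y_i^*$ and sum over $i$:
$$\sum_{i<j}\frac{\omega_{ij}}{\langle R\rangle}(y^*_{ij})^T(y^n_{ij}-y^*_{ij})-\sum_{i,a}\omega_{ia}n_a^T(y_i^n-y_i^*)=0 .$$
The left side is strictly negative. This contradiction proves the claim.

Now consider any sequence with bounded energy and $\max|x_{ij}|\to0$. By Lemma 1(a), after axial translation it has a subsequence, with a fixed number of vehicles, that converges to a row.

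For (a), apply this to a minimizing sequence of jams. The limit is a critical row of energy $c_J$, and the claim excludes $c_J=0$.

If (b) fails, there are $p^n$ with $\Psi\le c$, $\max|x_{ij}|\le1/n$ and $\|f\|>n\|Y\|$. A limiting row $p^*$ has $0<\Psi(p^*)\le c$ by the claim. Since $f(p^n)$ is bounded, $Y(p^*)=0$. Also $X=0$ on every row. Thus $p^*$ is a jam with energy below $c_J$, which is impossible. ∎

We can now prove the central inequality. Consider the convex hulls of nonempty subsets of $\{n_1,\dots,n_m\}$ that miss the origin, and let $1/\chi$ be the least of their distances from it. For a rectangle, $\chi=\sqrt2$.

**Proposition 1.** The inequality
$$\|f\|\le\Gamma\,\|\nabla\Psi_\mu\| \tag{5}$$
holds in each of the following cases.

(a) $\mu=0$ and $\Psi\le c<c_J$, with $\Gamma=C_0N$ and $C_0\ge1$ independent of $N$.

(b) $\mu>0$ and the signs have just been updated, with $\Gamma=\dfrac{N}{2\mu}\sqrt{1+5\chi^2/\varepsilon}$.

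*Proof.* (a) Order the vehicles by $x_i$ and split them into groups at every gap larger than $\delta/k_0$. In a group with more than $k_0$ members, $k_0+1$ consecutive members would fit in an interval of length $\delta\le1$. Lemma 1(a) forbids this. So each group has at most $k_0$ members and axial extent at most $\delta$.

An interacting pair from different groups has $|x_{ij}|>\delta/k_0$ and $\|p_{ij}\|<R$. Therefore
$$f_{ij}\le\frac{k_0\langle R\rangle}{\delta}\tau_{ij},\qquad f_{ij}\frac{\|y_{ij}\|}{\langle p_{ij}\rangle}\le\frac{k_0R}{\delta}\tau_{ij}.$$
By Lemma 2, these entries of $f$ have norm at most $k_0\langle R\rangle N\|X\|/(2\delta)$. The same lemma shows that the vector $E$ of transverse forces received from other groups satisfies $\|E\|\le k_0RN\|X\|/\delta$.

Each group, taken alone, has energy at most $c$ and transverse forces $Y_i-E_i$. Apply Lemma 3(b) to every group and add the squares. The remaining entries of $f$ then have norm at most $B(\|Y\|+\|E\|)$. This proves (a).

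(b) Now $\tau_{ij}\ge\mu f_{ij}$ for all pairs. By Lemma 2, the pair entries of $f$ have norm at most $N\|X\|/(2\mu)$.

Fix $y^\circ\in\mathcal A$. If $f_{ia}>0$, then $n_a^T(y_i-y^\circ)>0$. So the convex hull of the normals acting on vehicle $i$ misses the origin, and
$$\sum_af_{ia}\le\chi\Big\|\sum_af_{ia}n_a\Big\|. \tag{6}$$
By (4) and $\|y_{ij}\|/\langle p_{ij}\rangle\le1/\sqrt\varepsilon$, the right side is at most $\chi(\|Y_i\|+T_i/(\mu\sqrt\varepsilon))$. Since $\mu\sqrt\varepsilon\le\frac12$, the wall entries have norm at most
$$\frac{\chi N}{\mu\sqrt\varepsilon}\Big(\frac12\|Y\|+\|X\|\Big)\le\frac{\sqrt5\,\chi N}{2\mu\sqrt\varepsilon}\|\nabla\Psi_\mu\|.$$
Adding the squares of the two bounds proves (b). ∎

Passing from a gradient inequality to a rate is classical [6, 7]. The version below allows unequal gains and switching.

**Proposition 2.** Suppose that $H_\mu(0)\le c$ and that (5) holds at every tick, with $\Gamma\ge1$. Then $H_\mu(t)\to0$. If Assumption 2 holds with $s=2$, then
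$$H_\mu(t)\le2H_\mu(0)e^{-\lambda t},\qquad \int_0^\infty\|\dot p\|\,dt\le2\sqrt{\frac{H_\mu(0)}{K_-\lambda}}, \tag{7}$$
where
$$\lambda=\gamma_0\min\Big\{2,\frac{h^2}{A\Gamma^2}\Big\},\qquad \gamma_0=\frac{K_-}{16(1+K_+h+Lh^2)^2}.$$
If it holds with $s<2$, then $H_\mu(t)\le CN(\Gamma^2/t)^{s/(2-s)}$ for $t\ge h$, with $C$ independent of $N$, $\mu$ and $\Gamma$.

*Proof.* Let $H^k$, $v$ and $g$ be the values of $H_\mu$, $\dot p$ and $\nabla\Psi_\mu$ just after tick $k$. Measure time from that tick. By (1) and Lemma 1(b), for $0\le t\le h$,
$$\|\dot p(t)-(v-tg)\|\le(K_++Lh)\int_0^h\|\dot p\|.$$
Hence $\|v-tg\|_{L^2(0,h)}\le(1+K_+h+Lh^2)\|\dot p\|_{L^2(0,h)}$. Moreover,
$$\int_0^h\|v-tg\|^2dt=h\Big(\|v\|^2-hv^Tg+\frac{h^2}3\|g\|^2\Big)\ge\frac h{16}\big(\|v\|^2+h^2\|g\|^2\big),$$
because $\frac{15}{16}\cdot\frac{13}{48}>\frac14$. With (2) and (5), this gives
$$H^k-H^{k+1}\ge K_-\int_0^h\|\dot p\|^2\ge\gamma_0h\Big(\|v\|^2+\frac{h^2}{\Gamma^2}\|f\|^2\Big). \tag{8}$$
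The left side is summable in $k$, so $v\to0$ and $f\to0$ along the ticks. The arguments of the potentials are bounded below, so Assumption 1 gives $\Psi_\mu\to0$ along the ticks. Monotonicity then gives $H_\mu(t)\to0$.

Let $s=2$. Lemma 1(c) and (8) give $H^k-H^{k+1}\ge\lambda hH^k$. Since $\lambda h\le1/32$, the first bound in (7) follows. The length traveled in period $k$ is at most
$$\sqrt{\frac{h(H^k-H^{k+1})}{K_-}}\le\frac{H^k-H^{k+1}}{\sqrt{K_-\lambda H^k}}\le\frac{2(\sqrt{H^k}-\sqrt{H^{k+1}})}{\sqrt{K_-\lambda}},$$
and it is zero if $H^k=0$. Summing proves the second bound.

Let $s<2$. At most $(k_0+m)N$ entries of $f$ are nonzero. Lemma 1(c) and Hölder's inequality therefore give $\|f\|^2\ge c_1N(\Psi_\mu/N)^{2/s}$. Since $\|v\|^2\le2c$, we also have $\|v\|^2\ge c_2N(\|v\|^2/(2N))^{2/s}$. Put $\xi_k=H^k/N$ and $r=(2-s)/s$. Then (8) yields
$$\xi_k-\xi_{k+1}\ge c_3\Gamma^{-2}\xi_k^{1+r},$$
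where $c_1,c_2,c_3>0$ are independent of $N,\mu,\Gamma$. While $\xi_{k+1}>0$, convexity gives $\xi_{k+1}^{-r}-\xi_k^{-r}\ge rc_3\Gamma^{-2}$. Summing completes the proof. ∎

Our main result concerns the unchanged protocol of [1].

**Theorem 1.** Consider $N$ sUAS under protocol (1) with $\mu=0$ and Assumption 1. Then $c_J>0$. For each $c\in(0,c_J)$ there are constants $\gamma,C,\vartheta>0$, depending on $c$, the link, the potentials and $K_\pm$ but not on $N$, such that the following hold.

(i) Every solution with $H(0)\le c$ has $H(t)\to0$ and meets $O_1$–$O_3$. If $c\le c^*$, it also satisfies $C_1$–$C_3$ at all times.

(ii) Under Assumption 2 with $s=2$, every such solution satisfies
$$H(t)\le2H(0)\,e^{-\gamma t/N^2},\qquad\int_0^\infty\|\dot p\|\,dt\le CN\sqrt{H(0)}.$$
In particular, $p(t)$ converges to a configuration with $\Psi=0$.

(iii) Under Assumption 2 with $s<2$, every such solution satisfies $H(t)\le CN(N^2/t)^{s/(2-s)}$ for $t\ge1$.

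(iv) The threshold is exact: for all sufficiently large $N$, some solution has $H(t)\equiv c_J$.

(v) The order in (ii) is optimal: if $s=2$, then for every even $N$ some solution has $0<H(0)\le c$ and $H(t)\ge\vartheta H(0)$ for all $t\le\vartheta N^2$.

*Proof.* Statements (i)–(iii) follow from (3), Lemma 3(a), Proposition 1(a) and Proposition 2 with $h=1$.

For (iv), take a jam of energy $c_J$. Place the remaining vehicles in the core, far from the jam and from one another, and set $\dot p=0$.

For (v), there are $a_1,a_2>0$ with
$$a_1\xi^2\le\psi(\|R-\xi\|_\sigma)\le a_2\xi^2\qquad(0\le\xi\le R).$$
The upper bound follows from Assumption 1. The lower bound holds because $s=2$ keeps $-(\sqrt\psi)'$ away from zero just below the cut-off.

Start the vehicles with $\dot p=0$ on the line $y=y^\circ\in\mathcal A$, numbered from the front, with consecutive gaps $R-\Delta$. Choose $\Delta\in(0,R/2)$ with $a_2N\Delta^2\le c$. Then $0<H(0)\le a_2N\Delta^2$. The vehicles stay on this line, and they keep their order because $H<\psi(0)$.

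Suppose that $H(t)\le a_1H(0)/(16a_2)$. The overlaps $\xi_k=(R-x_k+x_{k+1})_+$ then satisfy $\sum\xi_k^2\le N\Delta^2/16$, so $\sum\xi_k\le N\Delta/4$. Put $w_i=x_i(t)-x_i(0)$. For $i\le N/2$,
$$w_i-w_{i+N/2}\ge\frac{N\Delta}2-\sum_k\xi_k\ge\frac{N\Delta}4 .$$
Hence $\|w\|^2\ge N^3\Delta^2/64$. On the other hand, (2) gives
$$\|w\|^2\le t\int_0^t\|\dot p\|^2\le\frac{t\,a_2N\Delta^2}{K_-}.$$
Thus $t\ge K_-N^2/(64a_2)$, which proves (v). ∎

**Remark 1.** For $s=2$, Proposition 1(a) and Lemma 1(c) give $\|\nabla\Psi\|^2\ge\Psi/(AC_0^2N^2)$ on $\{\Psi\le c\}$. This is the PL inequality that [1] assumes. The constant $C_0$ comes from compactness and is not explicit.

**Remark 2.** The threshold can lie well below $c^*$. The simulation in [1] has $\mathcal A=[-20,20]^2$, $\hat d=10$, $\varepsilon=0.9$ and a reported $c^*\approx8.3$. Minimize $\Psi$ over rows of five vehicles on a midline of the square. The minimizer is critical by symmetry, and its energy is positive because $4R=4\sqrt{110}>40$. Comparison with spacing $10$ gives $c_J\le4\log\cosh(10-\|10\|_\sigma)<0.51$.

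The tilt covers all energies that Theorem 1 leaves out.

**Theorem 2.** Consider $N$ sUAS under protocol (1) with $0<\mu\le1/(2\sqrt\varepsilon)$, any $h>0$ and Assumption 1.

(i) From every initial state, $H_\mu(t)\to0$ and $O_1$–$O_3$ are met. If $H_\mu(0)\le c^*$, then $C_1$–$C_3$ hold at all times.

(ii) Let Assumption 2 hold with $s=2$. Let $c>0$ be arbitrary, with $A$ and $L$ from Lemma 1. If $H_\mu(0)\le c$, then (7) holds with
$$\lambda=\frac{K_-}{8(1+K_+h+Lh^2)^2}\,\min\Big\{1,\ \frac{2\mu^2h^2}{A(1+5\chi^2/\varepsilon)N^2}\Big\}.$$

*Proof.* Combine (3), Proposition 1(b) and Proposition 2. ∎

For a fixed initial state, $H_\mu(0)\to H(0)$ as $\mu\to0$. Every state with $H(0)<c^*$ therefore remains safe under a small enough tilt.

**Remark 3.** A uniform rate cannot in general be obtained from a continuous protocol. Let $N=2$ and $\operatorname{diam}\mathcal A<R$. Take any feedback under which solutions depend continuously on the initial state and states with $H=0$ are stationary. Fix $y_1,y_2\in\mathcal A$ and $\dot p=0$, and let the initial $x_{12}$ range over $[-R,R]$. Both endpoints are stationary. Hence, for each $t$, some solution has $x_{12}(t)=0$, and so $H(t)\ge\min\{\Psi:x_{12}=0\}>0$.

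### 3.4 Entry condition design

The entry rule of [1] requires a headway longer than the constant $\lambda$ in its estimate $H(t)\le\lambda H(0)/t$. By Theorem 1(v), a constant valid for all low-energy solutions is at least $\vartheta^2N^2$, and on an infinite link $N$ counts every vehicle ever admitted. The length bound in Theorem 1(ii) avoids this growth.

**Proposition 3.** Assume the setting of Theorem 1(ii), with $c\le c^*$. Admit convoys of at most $M$ vehicles at times $t_1<t_2<\cdots$. Suppose that each convoy, on admission, lies in a fixed entry stretch of length $\ell_0$ and has its own Hamiltonian at most $c$. If
$$\|\hat v\|(t_{k+1}-t_k)\ge\ell_0+R+2CM\sqrt c\quad\text{for all }k,$$
then $C_1$–$C_3$ hold for all admitted vehicles at all times. The Hamiltonian of convoy $k$ is at most $2c\,e^{-\gamma(t-t_k)/M^2}$.

*Proof.* Evolve each convoy alone. In the moving frame, none of its vehicles travels farther than $CM\sqrt c$. In that frame, the entry stretches of different convoys are at least $R+2CM\sqrt c$ apart. Different convoys therefore stay at least $R$ apart and exert no force on one another. By uniqueness, the isolated solutions form the solution of the full system. Theorem 1 applies to each. ∎

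When $\ell_0=O(M)$, the required headway is linear in the convoy size and independent of the traffic already admitted.

### 3.5 Hardware/software requirement

Theorem 1 needs no equipment beyond that of [1]. The tilted protocol adds a common clock and one stored sign per nearby vehicle. In safe operation, each sign is determined by the measured relative position, and a sensing range of $R_1+2h\tilde v$ suffices. No messages between vehicles are needed. As in [1], measurements are assumed exact.

## 4 An Analytical Example

One might expect the failure in Theorem 1(iv) to affect only a null set of initial states. The following example shows otherwise. Its hypotheses on the potentials hold for the $\log\cosh$ potentials of [1]. Write $U(r)=\psi(\|r\|_\sigma)$.

**Theorem 3.** Let $\mu=0$. Suppose that $\psi$ and $\psi_b$ satisfy Assumption 1 and are $C^2$ from the left up to their cut-offs, with $\kappa:=U''(R-)>0$ and $\beta:=\psi_b''(\hat d_b-)>0$. Take $N=4$, a common gain $K\ge2\sqrt\kappa$, and a square link with core $[0,\ell]^2$.

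For all $\ell<R/\sqrt2$ sufficiently close to $R/\sqrt2$, we have $c_J<c^*$. Moreover, for every $c>c_J$ there is a nonempty open set of initial states with $H(0)<c$ for which $H(t)\to c_J$ and $O_3$ fails. In particular, Theorem 1(ii) of [1] is false as stated.

*Proof.* In this proof, points have scalar coordinates $(x,y,z)$.

*Step 1: the least jam.* Let $W(\theta)=-\psi_b'(\hat d_b-\theta)$. Vehicles 1 and 2, placed at $(0,\ell+\theta,-\theta)$ and $(0,-\theta,\ell+\theta)$, form a jam when
$$\sqrt2\,W(\theta)=-U'\big(\sqrt2(\ell+2\theta)\big).$$
On $0\le\theta\le(R/\sqrt2-\ell)/2$, the left side increases from zero and the right side decreases to zero. So there is exactly one root. The energy $E_\ell$ of this jam tends to zero as $\ell\uparrow R/\sqrt2$.

In any jam of energy at most $E_\ell$, the vehicles lie within $o(1)$ of the square and are at least $R-o(1)$ apart. There are thus at most two, and if there are two they are near opposite corners. By (6), nonzero wall forces cannot balance on their own. Hence there are exactly two vehicles, and they repel each other.

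Force balance makes both vehicles leave the core by the same depth $\theta_1$ in $y$ and the same depth $\theta_2$ in $z$, with
$$\frac{W(\theta_1)}{\ell+2\theta_1}=\frac{W(\theta_2)}{\ell+2\theta_2}.$$
This ratio is strictly increasing near zero, so $\theta_1=\theta_2=\theta$. Therefore $c_J=E_\ell$, which is below $c^*$ for $\ell$ close to $R/\sqrt2$.

*Step 2: two escorts.* Place vehicles 3 and 4 at $(\pm x^*,0,0)$, where $(x^*)^2=R^2-(\ell+\theta)^2-\theta^2$. Each is at distance exactly $R$ from vehicles 1 and 2, and has clearance exactly $\hat d_b$ from two walls. Call these eight contacts *borderline*. They carry no force, and $2x^*>R$, so this is an equilibrium of energy $c_J$.

Extend $U$ and $\psi_b$ past their cut-offs by their quadratic Taylor polynomials from the left. Let $\tilde\Psi$ be the resulting $C^2$ energy of the eight borderline contacts and the five jam contacts. Near the equilibrium, $\tilde\Psi=\Psi$ wherever all borderline contacts are compressed.

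As $\ell\uparrow R/\sqrt2$, the Hessian form of $\tilde\Psi$ at the equilibrium tends to $\frac\kappa2Q$. For displacements $w_i=(x_i,y_i,z_i)$ and $b=2\beta/\kappa$,
$$\begin{aligned}Q={}&(x_3-x_1-y_3+y_1)^2+(x_3-x_2-z_3+z_2)^2\\&+(x_1-x_4-y_4+y_1)^2+(x_2-x_4-z_4+z_2)^2\\&+(y_1-y_2-z_1+z_2)^2+b\sum_i(y_i^2+z_i^2).\end{aligned}$$

*Step 3: the slowest mode compresses every borderline contact.* The form $Q$ has two commuting symmetries: $x\mapsto-x$ with $3\leftrightarrow4$, and $y\leftrightarrow z$ with $1\leftrightarrow2$. They split the orthogonal complement of axial translation into four parity sectors. The sector $(+,-)$ has no axial components, so $Q\ge b\|w\|^2$ there. The other three are as follows.

| Sector | $w_1,w_2,w_3,w_4$ | $Q$ | $\Vert w\Vert^2$ |
|---|---|---|---|
| $(-,-)$ | $(-\alpha,0,0),(\alpha,0,0),(0,u,-u),(0,-u,u)$ | $4(\alpha-u)^2+4bu^2$ | $2\alpha^2+4u^2$ |
| $(-,+)$ | $(-\frac\alpha2,0,0),(-\frac\alpha2,0,0),(\frac\alpha2,u,u),(\frac\alpha2,-u,-u)$ | $4(\alpha-u)^2+4bu^2$ | $\alpha^2+4u^2$ |
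| $(+,+)$ | $(0,v,v'),(0,v',v),(\alpha,u,u),(-\alpha,u,u)$ | $4e^2+4(v-v')^2+b(4u^2+2v^2+2v'^2)$ | $2\alpha^2+4u^2+2v^2+2v'^2$ |

Here $e=\alpha-u+v$. Let $\nu_1$ be the least eigenvalue on $(-,-)$. It is positive, and testing with $u=0$ and with $\alpha=u$ gives $\nu_1\le\min\{2,2b/3\}$. The sectors $(-,+)$ and $(+,-)$ have no smaller eigenvalue.

On $(+,+)$ the form is positive definite, and setting $v=v'=0$ reproduces the Rayleigh quotient of $(-,-)$. Its least eigenvalue therefore satisfies $0<\nu_0\le\nu_1<b$. The eigenvalue equations are
$$2e=\nu_0\alpha,\qquad e=(b-\nu_0)u,$$
$$2e+2(v-v')+(b-\nu_0)v=0,\qquad 2(v-v')=(b-\nu_0)v'.$$
If $e=0$, then $\alpha=u=v=0$, and hence $v'=0$. So $\nu_0$ is simple in this sector, and we may normalize $e=-1$. The third equation then excludes $v=v'=0$, so $\nu_0<\nu_1$. The second gives $u<0$.

Since $e<0$, this eigenvector shortens all four borderline distances. Since $u<0$, it reduces all four borderline clearances.

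These properties persist for $\ell$ near $R/\sqrt2$. On the complement of translation, the Hessian of $\tilde\Psi$ is then positive definite. Its least eigenvalue is simple and below $\kappa\le K^2/4$, and a corresponding eigenvector strictly compresses all eight borderline contacts.

*Step 4: an invariant cone.* Consider the dynamics with potential $\tilde\Psi$. The mean axial position obeys $\ddot{\bar x}=-K\dot{\bar x}$ and decouples. In the remaining variables, each Hessian eigenvalue $\nu$ gives the characteristic roots $(-K\pm\sqrt{K^2-4\nu})/2$. So the linearization has a simple real eigenvalue $-\lambda_0<0$, and all others have real part below $-\lambda_1$ for some $\lambda_1>\lambda_0$.

Write the state deviation as $a\zeta_0+\zeta$. Here $\zeta_0$ is the compressing eigenvector for $-\lambda_0$, and $\zeta$ lies in the complementary invariant subspace. In a suitable inner-product norm,
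$$\dot a=-\lambda_0a+o(|a|+\|\zeta\|),\qquad \frac d{dt}\|\zeta\|\le-\lambda_1\|\zeta\|+o(|a|+\|\zeta\|).$$
Fix a small $\delta>0$, then a small $a_0>0$, and consider the open set
$$\mathcal C=\{0<a<a_0,\ \|\zeta\|<\delta a\}.$$
In $\mathcal C$ we have $-2\lambda_0a\le\dot a\le-\lambda_0a/2$. On its side $\|\zeta\|=\delta a$,
$$\frac d{dt}(\|\zeta\|-\delta a)\le-(\lambda_1-\lambda_0)\delta a+o(a)<0.$$
Thus $\mathcal C$ is forward invariant, and its solutions converge to the equilibrium.

For small $\delta$ and $a_0$, all borderline contacts are strictly compressed throughout $\mathcal C$. These solutions therefore also solve (1). Allowing small values of $(\bar x,\dot{\bar x})$ gives an open set of initial states, and shrinking it ensures $H(0)<c$. Vehicles 1 and 2 have limiting wall clearance $\hat d_b-\theta<\hat d_b$, so $O_3$ fails. ∎

## 5 Conclusion

In a straight polygonal link, the least jam energy is the exact threshold below which every solution of the APF protocol meets the traffic objectives, whatever the fleet size. For potentials quadratic near their cut-offs and fixed damping, the worst-case relaxation time at any fixed energy cap below it has order $N^2$. Above the threshold, even almost-everywhere convergence can fail, and a small clocked tilt restores convergence from every state. Safety within a convoy still relies on the energy cap of [1]. Curved walls, measurement errors, and almost-everywhere convergence above $c_J$ for $C^2$ potentials are not treated here.
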